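# The Averaging Effect in Functional Statistical Depth: a Characterization, and How Convex Hulls Escape It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monitoring systems record whole curves, and many anomalies of interest are brief. The functional depths with the best statistical guarantees average over time and barely react to such events. We prove that this averaging effect is forced by the axioms. Consider any depth on $C([0,1])$ that is translation invariant, is stable under small noise, and can be estimated uniformly at some rate, however slow, common to all laws. Then there is a probability measure $\nu$ on the time axis such that bounded perturbations of small $L^1(\nu)$ norm leave the depth almost unchanged. A converse shows that no further constraint holds. Consequently, such a depth cannot be both non-degenerate and vanishing at infinity, and no estimator of the infimal, band or half-region depth has a rate valid for all laws. Under a distribution-free root-$n$ rate and Lipschitz stability, the optimal bound on the reaction to a unit spike of $\nu$-mass $\delta$ has order $(\log 1/\delta)^{-1/4}$. The area of the convex hull depth escapes these conclusions because it is not translation invariant. We show that it determines exactly the law of the convex hull of the graph.

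## 1 Introduction

Sensors on engines, power grids and patients deliver their measurements as curves, and a basic task is to decide which curves are abnormal. Some anomalies last for the whole record. Others, called *isolated* by Hubert et al. (2015), are large but brief. A *data depth* (Tukey, 1975; Zuo and Serfling, 2000) scores how central an observation is in a population, and one would like both kinds of anomaly to receive a low score.

Most functional depths fall into two groups. The first contains the integrated depths (Fraiman and Muniz, 2001) and the depths built on the $L^2$ norm. Their sample versions typically converge uniformly, at rates that do not depend on the law. See Nagy et al. (2016) and Nagy and Ferraty (2019) for integrated depths, Wynne and Nagy (2025) for the $h$-depth, and Gnettner et al. (2026) for a dimension-free bound for the spatial depth. These depths hardly react to a short spike, and Nagy et al. (2024) show that the central regions of integrated depths are unbounded at every time.

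The second group contains the band and half-region depths (López-Pintado and Romo, 2009, 2011) and the infimal depths (Mosler and Polyakova, 2012). They react to spikes, but they can degenerate and their sample versions can be inconsistent (Kuelbs and Zinn, 2013; Gijbels and Nagy, 2015). The known depths have been checked one by one against lists of axioms (Nieto-Reyes and Battey, 2016; Gijbels and Nagy, 2017). This leaves open whether a better depth, or a better estimator, could combine the merits of both groups.

Staerman et al. (2020) identified the *averaging effect* as the weakness of integrated depths and designed the area of the convex hull (ACH) depth to remove it. Their appendix records that this depth changes when a common function is added to all the curves. We show that this loss of invariance is necessary. Our main theorem states that **every stable, translation invariant depth with a rate of convergence common to all laws has the averaging effect**. It assumes no formula for the depth and allows any estimator. To our knowledge, earlier negative results on estimation all concern particular families of depths. We also prove a converse, find the sharp quantitative form at the root-$n$ rate, and determine what the ACH depth retains about the law.

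The proof combines two ingredients. The first is a lower bound in which small noise hides a spike. It uses the classical mixture method (Tsybakov, 2009), iterated across scales as in slow-rate theorems (Devroye, 1982). The second is the construction of a control measure, for which we adapt to continuous functions the argument of Kalton and Roberts (1983), itself based on Kelley (1959). A linear ancestor of our conclusion is the control measure theorem of Bartle et al. (1955).

Section 2 recalls the axioms and the standard examples. Section 3 states the characterization and its quantitative form. Section 4 applies them to anomaly detection and to the ACH depth, and Section 5 concludes. All proofs are in the Supplementary Material.

## 2 Background and Preliminaries

Let $\mathcal C=C([0,1])$, with norm $\|\cdot\|_\infty$ and closed unit ball $B$. Let $\mathcal P$ be the set of Borel laws on $\mathcal C$, with the topology of weak convergence $\Rightarrow$. If $X\sim P$, then $P+v$ is the law of $X+v$, and $P*Q$ is the law of $X+Z$ for an independent $Z\sim Q$. The empirical law of an i.i.d. sample $X_1,\dots,X_n$ is $\widehat P_n$. Functions are *disjoint* if their pairwise products vanish.

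### 2.1 Statistical Functional Depth

A *depth* is any Borel map $D:\mathcal C\times\mathcal P\to[0,1]$, and $D_P=D(\cdot,P)$ is its *profile* at $P$. For a function $g$ on $\mathcal C$ we write $\|g\|=\sup_x|g(x)|$. An *estimator* $\widehat D_n$ is a Borel function of $x$ and of the sample. We use the following properties.

- **(Translation invariance)** $D(x+v,P+v)=D(x,P)$ for all $x,v\in\mathcal C$ and all $P$.
- **(Non-degeneracy at $P$)** $D_P$ is not constant.
- **(Vanishing at infinity at $P$)** $D_P(x)\to\inf D_P$ as $\|x\|_\infty\to\infty$.
- **(Robustness at $P$)** $P_k\Rightarrow P$ implies $\|D_{P_k}-D_P\|\to0$.
- **(Stability at $P$)** As $\eta\to0$,
$$\omega_P(\eta):=\sup\{\|D_{P*Q}-D_P\|:\ Q(\eta B)=1\}\to0 .$$
- **(Universal rate)** There are estimators $\widehat D_n$ and positive numbers $a_n\to0$ such that, for every $P\in\mathcal P$,
$$P^{\otimes n}\big(\|\widehat D_n-D_P\|>a_n\big)\to0 .$$

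Translation invariance is the first postulate of Mosler and Polyakova (2012). Robustness implies stability, which concerns only uniformly small additive noise.

A universal rate is a weak requirement. It holds if the error is $O_P(b_n)$ for each $P$, for one sequence $b_n\to0$ and with constants depending arbitrarily on $P$: take $a_n=\sqrt{b_n}$. In particular it follows from *distribution-free consistency*, meaning $\sup_P\mathbb E_P\|\widehat D_n-D_P\|\to0$.

### 2.2 Examples

Let $H_t(x,P)=\min\{\mathbb P(X(t)\le x(t)),\mathbb P(X(t)\ge x(t))\}$. The following depths are translation invariant.

| Depth | $D(x,P)$ |
|---|---|
| Integrated | $\int_0^1H_t(x,P)\,dt$ |
| Infimal | $\inf_tH_t(x,P)$ |
| Band | $\mathbb P(\min(X_1,X_2)\le x\le\max(X_1,X_2))$ |
| Half-region | $\min\{\mathbb P(X\le x),\mathbb P(X\ge x)\}$ |
| Sup-norm $h$-depth | $\mathbb E\,e^{-\Vert x-X\Vert_\infty}$ |

Let $\lambda$ denote planar area, $K_x$ the convex hull of the graph of $x$, and $K\vee L$ the convex hull of $K\cup L$. The ACH depth of degree $J\ge1$ is
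$$D_J(x,P)=\mathbb E\left[\frac{\lambda(K)}{\lambda(K\vee K_x)}\right],\qquad K=K_{X_1}\vee\dots\vee K_{X_J},$$
with the convention $0/0=0$.

## 3 The Averaging Effect

The *sensitivity* of $g:\mathcal C\to[0,1]$ to a perturbation $v$ is
$$S_g(v)=\sup_{x\in\mathcal C}|g(x+v)-g(x)| .$$
It is even in $v$ and satisfies
$$S_g(v+w)\le S_g(v)+S_g(w),\qquad |S_g(v)-S_h(v)|\le2\|g-h\|.\tag{1}$$
We write $S_P$ for $S_{D_P}$. For a translation invariant depth,
$$S_P(v)=\|D_{P+v}-D_P\|\le\omega_P(\|v\|_\infty).\tag{2}$$

**Definition 3.1.** Let $\nu$ be a Borel probability measure on $[0,1]$, and put $\|v\|_\nu=\int|v|\,d\nu$. A function $g$ is *$\nu$-averaging* if $S_g(v_k)\to0$ for every uniformly bounded sequence with $\|v_k\|_\nu\to0$. It is *averaging* if this holds for some $\nu$.

By (1), it suffices to test sequences in $B$. An averaging function need not be given by an integral. Like an integral, however, it ignores a bounded change made on a set of small measure, whatever the curve being changed.

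### 3.1 Main Properties of Estimable Depths

**Theorem 3.1.** *Let $D$ be a translation invariant depth with a universal rate. If $D$ is stable at $P$, then $D_P$ is averaging. Moreover, a single measure $\nu$ serves for all the laws at which $D$ is robust.*

Stability is needed only at the law under study. This matters because many depths are discontinuous at laws whose marginals have atoms. For the first assertion, the rate is used only at laws $P*Q$ with $Q$ compactly supported in an arbitrarily small ball.

The next theorem shows that averaging is the exact constraint.

**Theorem 3.2.**

*(a) Fix $P_0\in\mathcal P$. A function $g:\mathcal C\to[0,1]$ is the profile at $P_0$ of a translation invariant, everywhere robust depth with a universal rate if and only if $g$ is averaging.*

*(b) Let $D$ be translation invariant, and let $\mathcal R$ be the set of laws at which it is robust. The following are equivalent.*

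1. *There is a measure $\nu$ such that $D_P$ is $\nu$-averaging for every $P\in\mathcal R$.*
2. *For every $\varepsilon>0$ there is a translation invariant depth $D'$ with a universal rate such that, at every $P\in\mathcal R$, $D'$ is robust and $\|D'_P-D_P\|\le\varepsilon$.*

Part (b) is stated up to approximation because averaging does not restrict how fast the profile varies with $P$.

### 3.2 On Statistical Issues: the Root-$n$ Rate

**Theorem 3.3.** *Let $D$ be translation invariant. Suppose that, for some constant $A>0$, some law $P$, and all $n\ge1$ and $\eta>0$,*
$$\sup_Q\mathbb E_Q\|\widehat D_n-D_Q\|\le\frac{A}{\sqrt n},\qquad\omega_P(\eta)\le A\eta.\tag{3}$$
*Then there is a probability measure $\nu$ such that, with an absolute constant $C$,*
$$S_P(v)\le CA\left(\log\frac{e}{\|v\|_\nu}\right)^{-1/4}\qquad\text{for all }v\in B .$$
*This order is optimal. There is a translation invariant, everywhere robust depth that satisfies (3) at every $P$ with an absolute constant $A$ and has the following property at $P=\delta_0$. For every $\nu$ and every integer $p\ge2$, some $v\in B$ has $\|v\|_\nu\le1/p$ and $S_P(v)\ge(\log 2p)^{-1/4}/44$.*

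For comparison, a unit spike of duration $\delta$ moves an integrated depth by at most $\delta$, and an $L^2$-Lipschitz depth by $O(\sqrt\delta)$. Invariant depths can thus be far more sensitive than the usual ones, although their sensitivity must still tend to zero.

## 4 Applications to Anomaly Detection

### 4.1 Isolated Anomalies and Time Warping

**Corollary 4.1.** *Let $D$ be translation invariant, with a universal rate, and stable at $P$.*

*(a) For every $t$ outside a countable set, $S_P(v_k)\to0$ whenever the $v_k$ are uniformly bounded and their supports shrink to $t$. For such $t$, every nonempty central region $\{D_P>\alpha\}$ contains a curve through each point $(t,y)$, $y\in\mathbb R$.*

*(b) If $D_P$ vanishes at infinity, then it is constant.*

*In particular, the infimal, band, half-region and sup-norm $h$-depths have no universal rate, whatever the estimator.*

Part (a) shows that the defect of functional boxplots found by Nagy et al. (2024) for integrated depths is shared by every depth with these three properties.

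Mosler and Polyakova (2012) also consider invariance under changes of the time scale. Together with a universal rate, it leaves almost nothing.

**Corollary 4.2.** *Let $D$ be translation invariant with a universal rate. Suppose that $D(x\circ\gamma,P_{X\circ\gamma})=D(x,P_X)$ for every increasing homeomorphism $\gamma$ of $[0,1]$, where $P_X$ is the law of $X$. If $D$ is robust at $P$, then $D(x,P)$ depends on $x$ only through $x(0)$ and $x(1)$.*

### 4.2 The ACH Depth

Let $\mathcal P_\circ$ be the set of laws that give no mass to the affine functions. The following elementary proposition shows that translation invariance cannot be removed from Theorem 3.1. Vanishing at infinity is due to Staerman et al. (2020). We make no attempt to find the best rate.

**Proposition 4.1.** *The $U$-statistic estimator of $D_J$ is distribution-free consistent. At every $P\in\mathcal P_\circ$, the depth $D_J$ is robust, non-degenerate and vanishing at infinity. Its profile at such a law is therefore not averaging.*

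The ACH depth sees a curve only through the convex hull of its graph. It loses nothing else.

**Theorem 4.1.** *Fix $J\ge1$ and let $P,Q\in\mathcal P_\circ$. Then $D_J(\cdot,P)=D_J(\cdot,Q)$ if and only if $K_X$ has the same law under $P$ and under $Q$.*

The proof gives an explicit inversion formula, modelled on the successive differences of Choquet's theory of capacities (Molchanov, 2017). For a characterization theorem for the $h$-depth, see Wynne and Nagy (2025).

A trend with tall peaks can hide a spike from the convex hull. Our last result shows that hiding by a trend occurs for general depths, with no invariance assumption.

**Proposition 4.2.** *Let $D$ be any depth with a distribution-free consistent estimator, and suppose that $\sup_{b\in B}\omega_{P+b}(\eta)\to0$ as $\eta\to0$. For every $\varepsilon>0$ there is an $N$ with the following property. Given disjoint $v_1,\dots,v_N\in B$, there are an index $i$ and a trend $b=\sum_{j\ne i}b_jv_j$, with $0\le b_j\le1$, such that*
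$$\|D_{P+b+v_i}-D_{P+b}\|\le\varepsilon .$$

## 5 Conclusion

A stable, non-degenerate functional depth cannot have all three of translation invariance, a universal rate and vanishing at infinity. Integrated depths give up the third, infimal depths the second, and the ACH depth the first. When the first two are kept, the possible profiles are exactly the averaging ones.

These results concern estimation of the whole profile without smoothness assumptions on the paths. They do not exclude fast estimation at one fixed curve, or uniform rates over a prescribed smoothness class. The obstruction is also quantitatively mild: our lower bound uses about $2^n$ possible spike locations to defeat a sample of size $n$.

# Supplementary Material

## A Technical proofs

The set of pairs (law, sample) for which $\|\widehat D_n-D_P\|>a$ is the projection of a Borel set. It is therefore universally measurable, and so are the error probabilities below as functions of the law. Integrals are taken with respect to completed measures.

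### A.1 Proof of Theorem 3.1

#### A.1.1 Hiding a spike in noise

**Lemma A.1.** *Let $D$ be any depth and $\widehat D_n$ any estimator. For $a>0$, put $e(Q)=Q^{\otimes n}(\|\widehat D_n-D_Q\|>a)$. Let $w_1,\dots,w_N\in\mathcal C$ with $N\ge2^{n+2}$. Let $\xi_1,\dots,\xi_N$ be independent fair $\{0,1\}$ variables, independent of a random curve $Y$. Write $P_*$ for the law of $Y+\sum_j\xi_jw_j$, and $P_{i,s}$ for the law obtained when $\xi_i$ is frozen at $s\in\{0,1\}$. If $\|D_{P_{i,0}}-D_{P_{i,1}}\|>4a$ for all $i$, then*
$$\frac12e(P_*)+\frac1{4N}\sum_{i,s}e(P_{i,s})\ge\frac18 .$$

*Proof.* The bits used by a sample of size $n$ form an $n\times N$ array. Fix $s$ and freeze a uniformly chosen column at $s$. With respect to the fair array, the resulting law has density
$$L=\frac{2^n}{N}\sum_i\mathbf 1\{\text{column }i\text{ is identically }s\}.$$
This density has mean $1$ and variance at most $2^n/N\le1/4$. The total variation distance $\frac12\mathbb E|L-1|$ is therefore at most $1/4$. The same bound holds for the samples generated from the arrays.

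Let $G$ be the event $\|\widehat D_n-D_{P_*}\|\le a$. For each $s$ we obtain
$$\frac1N\sum_iP_{i,s}^{\otimes n}(G^c)\le e(P_*)+\frac14 .$$
For each $i$, some $s$ satisfies $\|D_{P_{i,s}}-D_{P_*}\|>2a$, and then $P_{i,s}^{\otimes n}(G)\le e(P_{i,s})$. Hence
$$1\le\sum_s\big[e(P_{i,s})+P_{i,s}^{\otimes n}(G^c)\big].$$
Averaging over $i$ gives $1\le N^{-1}\sum_{i,s}e(P_{i,s})+2e(P_*)+1/2$, which is the claim. ∎

**Lemma A.2.** *Let $D$ be translation invariant, with a universal rate, and stable at $P$. For every $\varepsilon>0$ there is an $N$ such that any $N$ disjoint functions in $B$ include one with $S_P(v)\le\varepsilon$.*

*Proof.* Suppose this fails for some $\varepsilon$. Choose $k_0\ge1$ with $\omega_P(2^{1-k_0})\le\varepsilon/4$. For $k\ge k_0$, choose $n_k\uparrow\infty$ with $4a_{n_k}<2^{-k}\varepsilon/2$, and put $N_k=2^{n_k+2}$. For each $k$ there are disjoint $v_{k,1},\dots,v_{k,N_k}\in B$ with $S_P(v_{k,i})>\varepsilon$. Set
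$$Z=\sum_{k\ge k_0}2^{-k}\sum_{i\le N_k}\xi_{k,i}v_{k,i}.$$
For any bits $\xi_{k,i}$, the series converges in $\mathcal C$ and $\|Z\|_\infty\le2^{1-k_0}$.

Let $\theta=(\theta_k)_{k\ge k_0}$, where $\theta_k$ is either the symbol $*$ or a pair $(i,s)$. Let $P_\theta$ be the law of $X+Z$, where $X\sim P$ and all the bits are independent. The bits are fair, except that $\theta_k=(i,s)$ freezes $\xi_{k,i}$ at $s$. The map $\theta\mapsto P_\theta$ is continuous.

For every $\theta$ we have $\|D_{P_\theta}-D_P\|\le\varepsilon/4$. By (1),
$$S_{P_\theta}(2^{-k}v_{k,i})\ge2^{-k}S_{P_\theta}(v_{k,i})>2^{-k}\varepsilon/2>4a_{n_k}.$$
Changing $\theta_k$ from $(i,0)$ to $(i,1)$ translates $P_\theta$ by $2^{-k}v_{k,i}$. By (2), it moves the profile by more than $4a_{n_k}$.

Let $\pi$ be the product law under which $\theta_k$ equals $*$ with probability $1/2$ and each pair with probability $1/(4N_k)$. Fix the coordinates other than $\theta_k$, and absorb $X$ and the corresponding terms of $Z$ into $Y$. Lemma A.1, followed by integration over those coordinates, gives
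$$\int P_\theta^{\otimes n_k}\big(\|\widehat D_{n_k}-D_{P_\theta}\|>a_{n_k}\big)\,d\pi(\theta)\ge\frac18\qquad\text{for every }k\ge k_0 .$$
By the universal rate, the integrand tends to zero for each $\theta$. This contradicts dominated convergence. ∎

#### A.1.2 Constructing the measure

The next proof follows the method of Kalton and Roberts (1983), with a partition of unity in place of indicator functions.

**Lemma A.3.** *Let $S:\mathcal C\to[0,\infty)$ be subadditive, with $S(0)=0$. Suppose that any $N$ disjoint functions in $B$ include one with $S\le\varepsilon$. Put $\delta=1/(60N^2)$. Then there is a probability measure $\nu$ such that $S(v)\le6\varepsilon$ whenever $v\in B$ and $\nu(\operatorname{supp}v)<\delta$.*

*Proof.* Let $\mathcal V=\{v\in B:S(v)>6\varepsilon\}$. Supports are closed, so the sets $\{\nu:\nu(\operatorname{supp}v)\ge\delta\}$, $v\in\mathcal V$, are closed in the compact space of probability measures on $[0,1]$. We must show that they have a common point. Suppose not. Then finitely many of them have none.

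*Step 1: a family with small overlap.* Consider the game in which one player picks $t$, the other picks one of these finitely many $v$, and the payoff is $\mathbf 1\{t\in\operatorname{supp}v\}$. Only finitely many membership patterns occur, so the game is finite, and its value is less than $\delta$. By the minimax theorem, the second player has a mixed strategy with payoff less than $\delta$ at every $t$. We may take its weights rational.

Clearing denominators gives a list $v_1,\dots,v_m\in\mathcal V$, with repetitions and with $m=2Nl$ for an integer $l$, such that each $t$ lies in fewer than $\delta m$ of the supports.

Each $t$ has a neighbourhood that meets only the supports containing $t$. Let $(h_k)$ be the hat functions of a uniform grid, so that $\sum_kh_k=1$ and hats of equal parity are disjoint. By the Lebesgue number lemma, for a fine enough grid each set $I_k=\{j:h_kv_j\not\equiv0\}$ has fewer than $\delta m$ elements.

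*Step 2: labels.* Give each $j\le m$ three independent uniform labels in $\{1,\dots,l\}$. Note that $\delta m\le l$. The probability that some set of $r\le\delta m$ indices receives fewer than $r$ distinct labels is at most
$$\sum_{1\le r\le\delta m}\binom mr\binom lr\Big(\frac rl\Big)^{3r}\le\sum_{1\le r\le\delta m}\Big(\frac{e^2mr}{l^2}\Big)^r\le\sum_{r\ge1}\Big(\frac{4e^2}{60}\Big)^r<1 .$$
Fix labels for which this does not happen. By Hall's marriage theorem, for each $k$ there is an injective map $c_k:I_k\to\{1,\dots,l\}$ such that $c_k(j)$ is one of the labels of $j$.

*Step 3: counting.* For a label $c$ and a parity $s\in\{0,1\}$, put
$$v_{j,c,s}=v_j\sum_{k\equiv s\ (\mathrm{mod}\ 2),\ j\in I_k,\ c_k(j)=c}h_k\ \in B .$$
Each $v_j$ is the sum of these pieces, of which at most six are nonzero. So each $j$ has a piece with $S>\varepsilon$.

For fixed $(c,s)$, the pieces with different $j$ use different hats of equal parity, and are therefore disjoint. At most $N-1$ of them have $S>\varepsilon$. It follows that $m\le2l(N-1)$, which contradicts $m=2Nl$. ∎

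#### A.1.3 End of the proof

Apply Lemmas A.2 and A.3 to $S_P$ with $\varepsilon_k=1/k$. This gives measures $\nu_k$ and numbers $\delta_k>0$. Put $\nu=\sum_{k\ge1}2^{-k}\nu_k$.

Given $v\in B$ and $\tau>0$, let $v'=\max(-\tau,\min(v,\tau))$. The function $v-v'$ lies in $B$ and is supported in $\{|v|\ge\tau\}$. This set has $\nu_k$-measure at most $2^k\|v\|_\nu/\tau$. By (1) and (2),
$$\|v\|_\nu<2^{-k}\tau\delta_k\quad\Longrightarrow\quad S_P(v)\le6\varepsilon_k+\omega_P(\tau).\tag{4}$$
Taking $k$ large and $\tau$ small shows that $D_P$ is $\nu$-averaging.

For the second assertion, take a countable dense subset $\{P_j\}$ of the set of laws at which $D$ is robust. Let $\nu$ be a mixture, with positive weights, of their measures. Every $D_{P_j}$ is $\nu$-averaging. At any law where $D$ is robust, the profile is a uniform limit of such profiles, so it is $\nu$-averaging by (1). ∎

### A.2 Proof of Theorem 3.2

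Let $F_t$ be the distribution function of $X(t)$. Define the pointwise trimmed mean and the centred law by
$$T(P)(t)=2\int_{1/4}^{3/4}F_t^{-1}(u)\,du,\qquad P^c=P-T(P).$$
Clearly $T(P+v)=T(P)+v$. Noise bounded by $\eta$ moves every quantile, and hence $T$, by at most $\eta$.

**Lemma A.4.** *The map $T:\mathcal P\to\mathcal C$ is well defined and continuous. For any $P$, $\nu$ and $n$, there is a random variable $W_n$ with $\mathbb EW_n\le3$ and the following property. Whenever $P$ and $\widehat P_n$ both give mass at least $3/4$ to the same ball of radius $R$,*
$$\|T(\widehat P_n)-T(P)\|_{L^q(\nu)}\le4RW_n\sqrt{q/n}\qquad\text{for all }q\ge1 .$$

*Proof.* If a distribution function $F$ gives mass at least $3/4$ to $[-R,R]$, its quantiles of order in $(1/4,3/4)$ lie in that interval. Its trimmed mean then equals $R-\int_{-R}^R\psi(F(y))\,dy$, where $\psi(u)=\min(1,(2u-\frac12)_+)$ is $2$-Lipschitz. So two such trimmed means differ by at most
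$$2\int_{-R}^R|F-G|\le2\,\mathbb E\min(2R,|Y-Y'|)$$
for any coupling of $Y\sim F$ and $Y'\sim G$. Continuity in $t$ follows by dominated convergence. Continuity in $P$ follows from tightness and Skorokhod's representation.

Let $\Delta_n(t)$ be the Kolmogorov distance between $F_t$ and its empirical version. After centring the ball, the same bound gives $|T(\widehat P_n)(t)-T(P)(t)|\le4R\Delta_n(t)$.

The inequality $\mathbb P(\Delta_n(t)>u)\le2e^{-2nu^2}$ (Massart, 1990) shows that $W_n=\int e^{n\Delta_n(t)^2}d\nu(t)$ has mean at most $3$. Since $W_n\ge1$ and $y^q\le q^{q/2}e^{y^2}$ for $y\ge0$, we get $\|\sqrt n\Delta_n\|_{L^q(\nu)}\le\sqrt q\,W_n$. ∎

For a $\nu$-averaging $g$, put
$$\rho_g(n)=\sup\{S_g(v):v\in B,\ \|v\|_\nu\le n^{-1/3}\},$$
which tends to zero. Since $\widehat P_n\Rightarrow P$ almost surely, $\|T(\widehat P_n)-T(P)\|_\infty\to0$ almost surely. Apply Lemma A.4 with $q=1$ and a ball of $P$-mass greater than $3/4$. For every $P$, with probability tending to one,
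$$S_g\big(T(\widehat P_n)-T(P)\big)\le\rho_g(n).\tag{5}$$

**Proof of (a).** Necessity is Theorem 3.1. Conversely, an averaging $g$ is uniformly continuous. Hence $D(x,P)=g(x-T(P)+T(P_0))$ is a translation invariant, everywhere robust depth with profile $g$ at $P_0$. By (5), the estimator $D(\cdot,\widehat P_n)$ has the universal rate $\rho_g(n)+1/n$. ∎

For (b) we need to estimate the centred law.

**Lemma A.5.** *There is a continuous pseudometric $d$ on $\mathcal P$ such that $d(P,P+v)=0$ and $\mathbb E\,d(\widehat P_n,P)\le2/\sqrt n$ for all $P$ and $v$, and such that $d(P_k,P)\to0$ implies $P_k^c\Rightarrow P^c$.*

*Proof.* Choose continuous functions $f_j:\mathcal C^{m_j-1}\to[0,1]$, $j\ge1$, that include a convergence determining family on $\mathcal C^{m-1}$ for each $m\ge2$. Put
$$\phi_j(P)=\mathbb Ef_j(X_2-X_1,\dots,X_{m_j}-X_1),\qquad d(P,Q)=\sum_j2^{-j}m_j^{-2}|\phi_j(P)-\phi_j(Q)| .$$
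The $V$-statistic $\phi_j(\widehat P_n)$ has bias at most $m_j^2/n$. Changing one observation moves it by at most $m_j/n$, so its variance is at most $m_j^2/n$ by the Efron–Stein inequality. Hence
$$\mathbb E|\phi_j(\widehat P_n)-\phi_j(P)|\le2m_j^2/\sqrt n.\tag{6}$$
Only the last assertion remains.

Suppose $d(P_k,P)\to0$. Then the laws of $X_2-X_1$ under $P_k$ are tight. On a complete separable metric group, the factors of a tight sequence of convolutions are tight after suitable translations (Parthasarathy, 1967, Theorem III.2.2). So every subsequence has a further subsequence along which $P_k+b_k\Rightarrow Q$, for some $b_k\in\mathcal C$ and some law $Q$. Along it, $P_k^c\Rightarrow Q^c$ by continuity of $T$. Also $d(Q,P)=0$.

Thus the differences $X_i-X_1$ have the same joint laws under $P$ and $Q$. The variable $X_1-T(\widehat P_m)$ is a function of these differences, and it converges almost surely to the centred observation as $m\to\infty$. Therefore $Q^c=P^c$. ∎

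**Proof of (b).** Assume 2. Apply Theorem 3.1 to the approximants with $\varepsilon=1/k$, mix their measures, and use (1). This gives 1.

Assume 1. The set $\mathcal R$ is invariant under translations. By Lemma A.5, each $P\in\mathcal R$ has a radius $r>0$ such that $d(Q,P)<2r$ implies $\|D_{Q^c}-D_{P^c}\|\le\varepsilon$. Countably many of the open balls $U_j=\{d(\cdot,P_j)<r_j\}$ cover $\mathcal R$. Let $U$ be their union, and put
$$g_j=D_{P_j^c},\qquad u_j=\min\big(1,(2-d(\cdot,P_j)/r_j)_+\big),\qquad\chi_j=u_j\prod_{i<j}(1-u_i).$$
Each $\chi_j$ is Lipschitz for $d$. On $U_k$ we have $\sum_{j\le k}\chi_j=1$ and $\chi_j=0$ for $j>k$. Define
$$D'(x,P)=\sum_j\chi_j(P)\,g_j(x-T(P))\quad\text{for }P\in U,$$
and $D'(x,P)=0$ otherwise. This depth is translation invariant and robust on $U$. Since $D(x,P)=D_{P^c}(x-T(P))$, it is within $\varepsilon$ of $D$ on $U$.

Estimate $D'_P$ by $D'(\cdot,\widehat P_n)$ if $d(\widehat P_n,\mathcal P\setminus U)>n^{-1/3}$, and by $0$ otherwise. With probability tending to one, $d(\widehat P_n,P)\le n^{-1/3}$. If $P\notin U$, the estimate is then exact. If $P\in U_k$, then by (5), with probability tending to one, the error is at most
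$$C_Pn^{-1/3}+\sum_{j\le k}\rho_{g_j}(n).$$
In both cases the error is $O_P(b_n)$, where $b_n=n^{-1/3}+\sum_j2^{-j}\rho_{g_j}(n)$ tends to zero and does not depend on $P$. ∎

### A.3 Proof of Theorem 3.3

**Upper bound.** Fix $k\ge1$, and put $n=k^4$, $a=10A/k^2$ and $N=2^{n+2}$. By Markov's inequality, $e(Q)\le1/10$ for every $Q$.

Given disjoint $v_1,\dots,v_N\in B$, apply Lemma A.1 with $Y\sim P$ and $w_i=v_i/k$. Its conclusion fails, so by (2) some $i$ has $S_{P_{i,0}}(v_i/k)\le4a$. Since $\|D_{P_{i,0}}-D_P\|\le A/k$, (1) gives
$$S_P(v_i)\le4ak+2A/k=42A/k .$$

Lemma A.3 therefore applies with $\varepsilon_k=42A/k$ and $\delta_k=4^{-k^4}/960$. Mix the resulting measures as in Section A.1.3 and take $\tau=1/k$ in (4). Because $e^{-9k^4}<2^{-k}\delta_k/k$, we obtain for $v\in B$
$$\|v\|_\nu\le e^{-9k^4}\quad\Longrightarrow\quad S_P(v)\le253A/k .$$
Let $\ell=\log(1/\|v\|_\nu)$. If $9\le\ell<\infty$, take $k=\lfloor(\ell/9)^{1/4}\rfloor$. If $\ell=\infty$, let $k\to\infty$. If $\ell<9$, use $S_P(v)\le\omega_P(1)\le A$. This proves the bound.

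**Optimality.** Put
$$s(P)=\mathbb E\min(1,\|X_1-X_2\|_\infty),\qquad w_q(P)=\big(q^{-1/4}/16-s(P)\big)_+ .$$
With $\|\cdot\|_q$ the Lebesgue $L^q$ norm, define
$$D(x,P)=1-\sup_{q\ge1}w_q(P)\min(1,\|x-T(P)\|_q).$$
This depth is translation invariant, and
$$\|D_Q-D_P\|\le|s(Q)-s(P)|+\sup_{q\ge1}w_q(P)\min(1,\|T(Q)-T(P)\|_q).\tag{7}$$
Hence it is robust everywhere, and $\omega_P(\eta)\le3\eta$.

Take $Q=\widehat P_n$ in (7). As in (6), the first term has mean at most $8/\sqrt n$. The second vanishes if $s=s(P)\ge1/16$. It also vanishes if $s=0$, since $P$ is then a point mass.

In the remaining case, some $z\in\mathcal C$ has $\mathbb E\min(1,\|X-z\|_\infty)\le s$. The ball of radius $8s$ about $z$ then has $P$-mass at least $7/8$. By Hoeffding's inequality, it has $\widehat P_n$-mass at least $3/4$ outside an event of probability at most $e^{-n/32}$. Only those $q$ with $sq^{1/4}<1/16$ have nonzero weight. For them, outside that event, Lemma A.4 gives
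$$w_q(P)\|T(\widehat P_n)-T(P)\|_q\le2sq^{1/4}W_n/\sqrt n\le W_n/(8\sqrt n).$$
So (3) holds with an absolute constant.

At $P=\delta_0$, comparing $x=0$ with $x=v$ gives $S_P(v)\ge q^{-1/4}\|v\|_q/16$ for $v\in B$ and $q\ge1$. Split $[0,1]$ into $p$ equal intervals. On each, take the trapezoid that equals $1$ on the middle half and $0$ at the endpoints. These functions sum to at most $1$, so one of them has $\|v\|_\nu\le1/p$. For $q=\log2p$ it has $\|v\|_q\ge1/e$. Since $16e<44$, the claim follows. ∎

### A.4 Proofs of the corollaries

**Corollary 4.1.** Take $\nu$ from Theorem 3.1, and let $t$ not be an atom of $\nu$. Uniformly bounded functions whose supports shrink to $t$ have $\|v_k\|_\nu\to0$, so $S_P(v_k)\to0$. Adding a narrow spike of height $y-x(t)$ to a curve $x$ of the central region proves (a).

In particular, every value of $D_P$ is approached along curves of arbitrarily large norm. This proves (b), and the argument applies to any averaging function.

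For the last assertion, let $P$ be the law of a constant curve whose level is uniform on $[-1,1]$. Each of the four profiles is positive at $0$ and tends to $0$ at infinity. The sup-norm $h$-depth has $\omega_P(\eta)\le\eta$. For the other three, adding noise bounded by $\eta$ gives events that lie between the noiseless events with their thresholds moved by $\pm\eta$. The level has a bounded density, so $\omega_P(\eta)=O(\eta)$. A universal rate would now contradict (b). ∎

**Corollary 4.2.** Let $\nu$ be the common measure of Theorem 3.1, and let $X\sim P$. For each $\gamma$, the depth is also robust at $P_{X\circ\gamma}$, and $S_P(v)=S_{P_{X\circ\gamma}}(v\circ\gamma)$. So $D_P$ is averaging both for $\nu$ and for its image $\gamma_*\nu$.

The restriction of $\nu$ to $(0,1)$ is carried by a countable union $E$ of compact nowhere dense subsets of $(0,1)$. To see this, apply inner regularity to the complement of a countable dense set of non-atoms.

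For two such compact sets $F$ and $F'$, the condition $\gamma(F)\cap F'=\emptyset$ is open in the Polish group of increasing homeomorphisms. It is also dense. Indeed, take a fine partition with endpoints outside $\gamma(F)$, and within each cell squeeze $\gamma(F)$ into an interval that misses $F'$. By Baire's theorem, some $\gamma$ satisfies $\gamma(E)\cap E=\emptyset$.

Choose continuous $0\le h_k\le1$ converging to $\mathbf 1_E$ in $L^1(\nu+\gamma_*\nu)$. If $v(0)=v(1)=0$, then $\|(1-h_k)v\|_\nu\to0$ and $\|h_kv\|_{\gamma_*\nu}\to0$. Hence
$$S_P(v)\le S_P((1-h_k)v)+S_P(h_kv)\to0 .\qquad∎$$

### A.5 Proof of Proposition 4.1

Put $f_L(K)=\lambda(K)/\lambda(K\vee L)$. We use one geometric fact about compact convex sets. If $K\subset z+(1+\varepsilon)(K'-z)$ for some $z\in K'$, then $K\vee L$ lies in the same dilate of $K'\vee L$. Therefore
$$\lambda(K\vee L)\le(1+\varepsilon)^2\lambda(K'\vee L)\qquad\text{for every }L.\tag{8}$$

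*Robustness.* Suppose $K'$ has nonempty interior and $K$ is close to it in Hausdorff distance. Then each lies in a small dilate of the other. By (8), the family $(f_L)_L$ is equicontinuous at $K'$. Skorokhod's representation and dominated convergence give robustness at every $P\in\mathcal P_\circ$.

*The profile.* For $P\in\mathcal P_\circ$, the set $K$ almost surely contains a disc. So $D_J(x,P)>0$, and $\lambda(K\vee K_x)\to\infty$ as $\|x\|_\infty\to\infty$. The profile tends to zero at infinity by dominated convergence. By the proof of Corollary 4.1(b), it is not averaging.

*Consistency.* For each $\varepsilon\in(0,1)$ there is an $m$ such that every planar compact convex set $L$ contains a polygon $L'$ with at most $m$ vertices and $L\subset z+(1+\varepsilon)(L'-z)$ for some $z\in L'$. This is trivial for segments. Otherwise, John's theorem gives an affine image of $L$ lying between concentric discs of radii $1$ and $2$, and one takes the hull of a fine net.

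Replace each of $K_x,K_{X_1},\dots,K_{X_J}$ by such a polygon. By (8), the kernel $f_{K_x}(K)$ changes by at most $C_J\varepsilon$, uniformly. The new kernel is a fixed semialgebraic function of the vertices. As the vertices of the polygon replacing $K_x$ vary, it ranges over a bounded VC-subgraph class. Such a class has $L^1$ covering numbers bounded uniformly over all measures (van der Vaart and Wellner, 1996, Theorem 2.6.7).

Consequently, at each radius, the original kernels have empirical $L^1$ covering numbers bounded independently of the sample. By symmetrization, their means over i.i.d. blocks of $J$ curves have an expected uniform error that tends to zero uniformly in $P$. The $U$-statistic is the average of these block means over permutations of the sample, so Jensen's inequality gives the same conclusion for it. ∎

### A.6 Proof of Theorem 4.1

The law of $K_X$ clearly determines the depth. For the converse, let $\mathcal K$ be the set of compact convex sets with nonempty interior whose projection on the time axis is $[0,1]$.

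Every polygon $M\in\mathcal K$ is a Hausdorff limit of sets $K_x$: let $x$ zigzag inside $M$ through points near its vertices. By dominated convergence, the depth determines $\Phi(M)=\mathbb Ef_M(K)$.

Let $M$ have $m$ non-vertical edges. Move the midpoint of the $i$th such edge vertically outwards to a point $p_i$, so that $\lambda(M\vee\{p_i\})=\lambda(M)+\varepsilon$. For $I\subset\{1,\dots,m\}$, put $M_I=M\vee\{p_i:i\in I\}$. We prove the inversion formula
$$\mathbb E\big[\lambda(K)\mathbf 1\{K\subset M\}\big]=\frac{\lambda(M)^{m+1}}{m!}\lim_{\varepsilon\downarrow0}\varepsilon^{-m}\sum_I(-1)^{|I|}\Phi(M_I).\tag{9}$$

For small $\varepsilon$, each segment $[p_i,p_j]$ with $i\ne j$ meets $M$, because its midpoint tends to an interior point of $M$. Put $H=K\vee M$ and consider the caps $(H\vee\{p_i\})\setminus H$.

These caps are pairwise disjoint. Indeed, a half-plane containing a common point of two caps and missing $H$ would contain both $p_i$ and $p_j$, and hence their segment.

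Moreover, $K\vee M_I$ is the union of $H$ and the caps indexed by $I$. Indeed, in a convex combination that involves both $p_i$ and $p_j$, weight can be moved to a point of $[p_i,p_j]\cap H$ until one of the two disappears.

Let $\alpha_i$ be the area of the $i$th cap. Taking $m$ successive differences of $u\mapsto1/u$ gives
$$\sum_I(-1)^{|I|}f_{M_I}(K)=m!\,\lambda(K)\int_{\prod_i[0,\alpha_i]}\frac{du}{(\lambda(H)+u_1+\dots+u_m)^{m+1}}.\tag{10}$$
Each $p_i$ lies in a $(1+O(\varepsilon))$-dilate of $M$ about an interior point. By (8), $\alpha_i\le C_M\varepsilon\lambda(H)$. So (10) is at most $m!(C_M\varepsilon)^m$, uniformly in $K$.

If $K\subset M$, then every $\alpha_i$ equals $\varepsilon$, and (10) divided by $\varepsilon^m$ tends to $m!\lambda(K)/\lambda(M)^{m+1}$. Otherwise $K$ has a point strictly beyond the line of some non-vertical edge. The midpoint of that edge is then interior to $H$, so the corresponding $\alpha_i$ is zero for small $\varepsilon$. Dominated convergence proves (9).

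The sets $\{K\in\mathcal K:K\subset M\}$, together with the empty set, form a $\pi$-system. They generate the Borel $\sigma$-field of $\mathcal K$, because containment in a half-plane is a countable union of such events. Those given by the rectangles $[0,1]\times[-R,R]$ exhaust $\mathcal K$ and have finite mass under the law of $K$ weighted by $\lambda(K)$.

Thus (9) determines this weighted law. Since $\lambda(K)>0$, it determines the law of $K$. Finally, $\mathbb P(K\subset M)=\mathbb P(K_X\subset M)^J$, so the same $\pi$-system determines the law of $K_X$. ∎

### A.7 Proof of Proposition 4.2

Choose $k$ with $\sup_{b\in B}\omega_{P+b}(1/k)\le\varepsilon/4$, and put $a=\varepsilon/(8k)$. Choose $n$ such that $e(Q)\le1/10$ for every $Q$, and put $N=k2^{n+2}$.

For $\beta\in\{0,\dots,k-1\}^N$, let $Q_{\beta,i,s}$ be the law of $X+k^{-1}\sum_j(\beta_j+\xi_j)v_j$ with $\xi_i$ frozen at $s$. Call the pair $(\beta,i)$ *bad* if $\|D_{Q_{\beta,i,0}}-D_{Q_{\beta,i,1}}\|>4a$.

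For each $\beta$, fewer than $2^{n+2}$ indices are bad. Otherwise Lemma A.1, applied to those indices with the remaining terms absorbed into $Y$, would contradict $e\le1/10$. So there are fewer than $2^{n+2}k^N=Nk^{N-1}$ bad pairs.

There are $Nk^{N-1}$ ways to choose $i$ and $(\beta_j)_{j\ne i}$. For one of them, $(\beta,i)$ is not bad for any value of $\beta_i$. Put $b=k^{-1}\sum_{j\ne i}\beta_jv_j$.

Raising the coefficient of $v_i$ from $0$ to $1$ in $k$ steps moves the profile by at most $4ak=\varepsilon/2$. Both $b$ and $b+v_i$ lie in $B$, so removing the noise $k^{-1}\sum_{j\ne i}\xi_jv_j$ at the two ends costs at most $\varepsilon/2$ in total. Hence $\|D_{P+b+v_i}-D_{P+b}\|\le\varepsilon$. ∎
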